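\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title{On the orders of due dates and processing times\\ that make coupled tasks easy to schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of maximum lateness for coupled tasks on a single machine, where the first task and the exact delay of each job take $p$ time units and the second task takes $b_j>0$. Kubiak gave polynomial time algorithms for two relative orders of the due dates and the $b_j$, the agreeable and the disagreeable one. We ask which other orders make the problem easy. We answer this for every family of orders that is closed under the deletion of jobs, that is, for every permutation class. The problem is NP-hard on a class that contains one of three explicit classes, and it is polynomial on every other class. The algorithm takes $n^{O(\kappa+1)}$ times a polynomial in the input length, where $\kappa$ counts the links of a longest chain of $231$ patterns in the instance. Both of Kubiak's cases have $\kappa=0$. In particular, the problem is polynomial for unions of any fixed number of agreeable instances, but NP-hard for unions of two disagreeable ones.
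\end{abstract}

\section{Introduction}

Khatami et al.\ \cite{KSC20} survey the models, applications and complexity of coupled task scheduling. Our notation is that of Kubiak \cite{K26}. In the problem $1|(p,p,b_j)|L_{\max}$ there are $n$ jobs and one machine. Job $j$ occupies the machine for $p$ time units, leaves it for exactly $p$ units, and then occupies it for another $b_j$ units. Tasks may neither overlap nor be preempted. If job $j$ has due date $d_j$ and completes at $C_j$, then we minimize $L_{\max}=\max_j(C_j-d_j)$. All data are integers, and $p$ and the $b_j$ are positive.

For these jobs the makespan can be minimized in polynomial time, see Orman and Potts \cite{OP97}, and so can the total completion time, see Chen and Zhang \cite{CZ21}. The closest work to ours is \cite{K26}, which takes up maximum lateness. It gives one polynomial time algorithm for the \emph{agreeable} case, where $d_i\geq d_j$ implies $b_i\geq b_j$, and a quite different one for the \emph{disagreeable} case, where $d_i\geq d_j$ implies $b_i\leq b_j$. It also solves the problem when one is told which jobs contribute their second tasks to the makespan, and it leaves the unrestricted problem open.

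The two cases of \cite{K26} put no bound on the numbers. They restrict only the permutation that the $b_j$ form when the jobs are listed by due date, and they lie at opposite extremes. This suggests a question which, as far as we know, has not been asked. \emph{Which restrictions on this permutation make the problem polynomial?} It is natural to require that a restriction survive the deletion of jobs, as both cases do. The permitted permutations then form a \emph{permutation class}. Berendsohn et al.\ \cite{BKO24} studied such restrictions for binary search trees, the $k$-server problem and Euclidean tours, where avoiding any fixed pattern lowers the optimal cost. Our concern is computational complexity, and here the avoided pattern matters.

We answer the question for all permutation classes. The answer depends on one number $\kappa$, the largest order of a \emph{cascade}. A cascade is a decreasing subsequence of the $b_j$ in which every two consecutive terms are separated by a term larger than both, see Section \ref{P}. Section \ref{B} solves the problem in polynomial time for every fixed $\kappa$. The agreeable and the disagreeable instances have $\kappa=0$, so one algorithm covers both, although with a large exponent. Section \ref{U} shows that a class with unbounded $\kappa$ contains one of three classes, and that the problem is NP-hard on each of the three. One of them allows only interchanges of disjoint pairs of neighbors in the disagreeable order. A by-product is that the unrestricted problem is NP-hard. Section \ref{G} states the classification and lists some consequences. For instance, avoiding $231$ or $321$ makes the problem polynomial, while avoiding any other pattern of length three leaves it NP-hard.

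We borrow several ideas. Cutting an optimal schedule at a job of extreme length follows Lawler's decomposition for total tardiness \cite{L77}. Filling a schedule backwards with the longest job that fits is the rule of Smith \cite{S56}, and it is used for coupled tasks in \cite[Section 5]{K26}. Steps 2 and 3 in Section \ref{T} adapt that procedure. Ramsey arguments like the one in Lemma \ref{ramsey} are standard for permutation classes, see Huczynska and Vatter \cite{HV06} for related ones. Our proofs use no result of \cite{K26}.

\section{Blocks and cascades}\label{P}

\subsection{Pairs and singletons}

Job $j$ is \emph{short} if $b_j\leq p$, and \emph{long} otherwise. A \emph{block} that starts at time $\tau$ is either a singleton or a pair. The \emph{singleton} $j$ ends at $\tau+2p+b_j$. In the \emph{pair} $(i,j)$ the short job $i$ starts at $\tau$ and completes at $\tau+2p+b_i$, while $j$ starts at $\tau+p$ and ends the block at $\tau+3p+b_j$. We call $i$ \emph{hidden}, since $b_i$ does not affect the length of the block. The job that ends a block is \emph{visible}. The following fact is well known \cite{OP97,K26}.

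\begin{lemma}
Every schedule is a sequence of blocks.
\end{lemma}
\begin{proof}
Let $j$ start $\Delta>0$ units after $i$. The first task of $j$ avoids both tasks of $i$ only if $\Delta=p$ or $\Delta\geq 2p+b_i$. If $\Delta=p$, then the second tasks are disjoint only if $b_i\leq p$. Since $b_i>0$, the value $\Delta=2p$ is impossible, so three jobs cannot follow each other at distances $p$.
\end{proof}

This is our reason for excluding $b_j=0$. That value is allowed in \cite{K26}, where only sequences of blocks are considered. We always remove idle time between blocks.

To test whether $L_{\max}\leq L$ is possible, we add $L$ to all due dates and treat them as deadlines. Job $j$ is then on time exactly when it starts by
\[
e_j=d_j-2p-b_j .
\]
A hidden job completes no later than its block ends. Hence
\begin{equation}\label{fit}
\text{a short job is on time if it is hidden in a pair that ends by its deadline.}
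\end{equation}

\subsection{Cascades}

Number the jobs so that $d_1\leq\dots\leq d_n$, with jobs of equal due date in non-increasing order of $b_j$. This numbering is fixed throughout Sections \ref{P} and \ref{B}. A \emph{cascade of order} $k\geq 0$ is a sequence of jobs
\[
x_0<z_1<x_1<\dots<z_k<x_k \qquad\text{with}\qquad b_{z_i}>b_{x_{i-1}}>b_{x_i}\quad (i=1,\dots,k).
\]
Thus a cascade is a chain of $231$ patterns, each starting where the previous one ends. For example, the processing times $5,6,3,4,1$ form a cascade of order two. Let $\kappa$ be the largest order of a cascade in the instance. By the tie-breaking rule, every cascade satisfies
\begin{equation}\label{strict}
d_{x_{i-1}}<d_{z_i}\leq d_{x_i}\qquad (i=1,\dots,k).
\end{equation}

A \emph{pattern} of a permutation is the permutation given by the relative order of the entries of a subsequence. A \emph{permutation class} is a set of permutations that contains all patterns of its members. List the jobs by due date and replace each $b_j$ by its rank. The instance \emph{belongs to} the class $\cC$ if, for some way of breaking the ties in both orders, the resulting permutation is in $\cC$. Cascades of a permutation are defined as above, with its entries in place of the $b_j$.

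\begin{lemma}\label{ties}
If no member of $\cC$ has a cascade of order greater than $k$, then every instance that belongs to $\cC$ has $\kappa\leq 2k+1$.
\end{lemma}
\begin{proof}
Take a cascade of order $\kappa$. Its subsequence $x_0,z_1,x_2,z_3,x_4,\dots$ gives a cascade of order $\lfloor\kappa/2\rfloor$. By (\ref{strict}) its due dates are strictly increasing. Thus it remains a cascade however the ties are broken, and $\lfloor\kappa/2\rfloor\leq k$.
\end{proof}

\section{Bounded case}\label{B}

In this section the due dates are deadlines, and we look for a shortest schedule that meets them. We cut an optimal schedule into pieces at polynomially many possible places. Each piece consists of a head and a tail. The head is found by recursion on a set of jobs with shorter cascades, and the tail is found by a greedy iteration.

\subsection{Subproblems}

A part of a schedule may contain jobs that are due much later. Some of its own jobs may also have been hidden in earlier pairs. We therefore work with \emph{subproblems} $X=(F,Q,u,r,t)$, which have the following data.
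\begin{itemize}[noitemsep]
\item $F$ is a set of jobs of the instance, called \emph{real}. They keep their deadlines.
\item $Q$ is a set of other jobs of the instance, called the \emph{pool}. They must be visible, and their deadlines are taken to be $\infty$.
\item There are $u$ \emph{dummies}. These are short jobs with $d=e=\infty$ that may not be visible.
\item Up to $r$ short real jobs and dummies, in total, may be \emph{dropped}.
\item $t$ is the starting time.
\end{itemize}
We always have $|F|+|Q|+r\leq n$ and $u\leq n$. A \emph{solution} selects the dropped jobs and schedules all other jobs on time, in blocks starting at $t$. If $d_j<t$ for some $j\in F$, then by definition there is no solution. Let $f(X)$ be the earliest end of a solution, and $f(X)=\infty$ if there is none. The original problem is $(\{1,\dots,n\},\emptyset,0,0,0)$.

A solution remains one if it is started earlier. Write $b(Y)=\sum_{j\in Y}b_j$. If $F=\emptyset$, then a solution exists exactly when $u-r\leq|Q|$, and in that case
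\begin{equation}\label{base}
f(X)=t+2p|Q|+b(Q)+p\max\{0,u-r\}.
\end{equation}

\begin{lemma}\label{glue}
Let $F_1,Q_1,F_2,Q_2$ be disjoint. Suppose that $(F_1,Q_1,w,r,t)$ has a solution ending at $t_1$, and that $(F_2,Q_2,u,w,t_1)$ has a solution ending at $t_2$. Then the two combine into a solution of $(F_1\cup F_2,Q_1\cup Q_2,u,r,t)$ ending by $t_2$.
\end{lemma}
\begin{proof}
Concatenate them. The second solution drops at most $w$ jobs. Let these take the places, hidden or dropped, of dummies of the first solution. Their deadlines are at least $t_1$, so they are on time by (\ref{fit}). Delete the unused dummies of the first solution, which delays nothing.
\end{proof}

\subsection{Tame solutions}\label{S}

Write $i\lhd j$ if $b_i<b_j$, or if $b_i=b_j$ and $i<j$. We \emph{split} a set $G$ of real jobs into three parts $A$, $D$, $K$ as follows. If $G$ has no short job, then $A=D=\emptyset$ and $K=G$. Otherwise let $s$ be the $\lhd$-least job of $G$, and let
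\[
K=\{j\in G: j\geq s\}.
\]
Let $D$ be the longest final segment of $G\setminus K$, in the numbering, that consists of short jobs with non-increasing $b_j$. Let $A$ be the rest. Thus $A$ precedes $D$, and $D$ precedes $K$, in the numbering. Observe that both $d_j$ and $e_j$ are non-decreasing along $D$.

Let $\mu(G)$ be the largest order of a cascade in $G$ whose last job is short. If $G$ has no short job, then let $\mu(G)=-1$. Clearly $\mu(G)\leq\kappa$, and $\mu$ does not increase when jobs are deleted.

\begin{lemma}\label{drop}
If $A\neq\emptyset$, then $\mu(A)<\mu(G)$.
\end{lemma}
\begin{proof}
Since $A\neq\emptyset$, the set $G$ has a short job and $\mu(G)\geq0$. So we may assume that $A$ has a cascade of order $k=\mu(A)\geq 0$ whose last job $x_k$ is short. The job $s$ is short, and every job $j\in A$ has $j<s$ and $b_j>b_s$. Let $a$ be the last job of $A$.

If $a$ is long, then we append $a,s$ to the cascade. If $a$ is short, then by the maximality of $D$ the set $D$ is nonempty and its first job $z$ has $b_z>b_a$. If $b_a<b_{x_k}$, then we replace $x_k$ by $a$, which leaves a cascade. Now $b_z>b_{x_k}$, and we append $z,s$. In both cases $\mu(G)\geq k+1$.
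\end{proof}

A solution of a subproblem with real jobs $G$ is \emph{tame} if at most one short job of $K$ is visible in it.

\subsection{Cutting an optimal solution into tame pieces}

Let $X=(F,Q,u,r,t)$ have a solution, and let $F\neq\emptyset$. Among the optimal solutions choose one, $\sigma$, whose sequence of visible jobs is lexicographically least with respect to $\lhd$.

\begin{lemma}\label{swap}
In $\sigma$ let $j$ be visible, and let $i\lhd j$ be a real or pool job in a later block. If $i$ is visible, or if $j$ is short and real, then $d_j<C_i$. In particular, the pool jobs occur in the order $\lhd$.
\end{lemma}
\begin{proof}
Suppose that $d_j\geq C_i$, and interchange $i$ and $j$. The assumptions allow each job to take the role of the other. Job $i$ completes earlier than before. Every block after that of $j$, up to and including that of $i$, starts earlier by $b_j-b_i\geq0$. Hence $j$ completes exactly at the old time $C_i$, whether it is now hidden or visible, and no other job is delayed. This is an optimal solution with a lexicographically smaller sequence of visible jobs, a contradiction.
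\end{proof}

A \emph{state} is a triple $(R,Q',w)$ of the following form. The set $R$ is obtained from $F$ by deleting an initial segment in the order $\lhd$, an initial segment in the numbering, and at most one further job. The set $Q'$ is a final segment of $Q$ in the order $\lhd$. Segments may be empty, and $0\leq w\leq n-|R|-|Q'|$. There are $O(n^5)$ states. An \emph{arc} leads from $(R,Q',w)$ to $(R',Q'',w')$ if $R'\subseteq R$, $Q''\subseteq Q'$, and at least one of the inclusions is strict. The \emph{piece} of this arc at time $\tau$ is the subproblem
\[
(R\setminus R',\;Q'\setminus Q'',\;w',\;w,\;\tau).
\]

\begin{lemma}\label{path}
There are a path from a state $(F,Q,w)$ with $w\leq r$ to the state $(\emptyset,\emptyset,u)$, and times $t=t_0\leq\dots\leq t_q=f(X)$, such that for each $l$ the piece of the $l$-th arc at time $t_{l-1}$ has a tame solution ending at $t_l$.
\end{lemma}
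\begin{proof}
A \emph{cut} is a pair $(\tau,R)$, where $\tau$ is a block boundary of $\sigma$ and $R\subseteq F$, such that
\begin{enumerate}[label=(\roman*),noitemsep]
\item $R$ contains every real job scheduled after $\tau$;
\item no job of $R$ is visible before $\tau$;
\item either $R=\emptyset$, or $R=\{j\in F: j\rhd s_0,\ d_j\geq\tau\}\setminus\{v\}$, where $s_0\in F$ and $v$ is a short real job visible before $\tau$. Either of $s_0$ and $v$ may be absent.
\end{enumerate}
The \emph{first} cut is $(t,F)$ and the \emph{last} cut is $(f(X),\emptyset)$.

With a cut we associate the triple $(R,Q',w)$. Here $Q'$ is the set of pool jobs scheduled after $\tau$, and $w$ is the number of dummies and jobs of $R$ that are dropped or are hidden before $\tau$. The number $w$ is at most $r$ plus the number of blocks before $\tau$, and the visible jobs of those blocks lie outside $R\cup Q'$. Thus $w+|R|+|Q'|\leq n$, and by (iii) and Lemma \ref{swap} the triple is a state. The first cut has $w\leq r$ and the last has $w=u$.

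Let $(\tau,R)$ and $(\tau',R')$ be cuts with $\tau\leq\tau'$ and $R'\subseteq R$. Take the blocks between $\tau$ and $\tau'$, declare the $w$ jobs counted at the former cut to be dropped, and regard the jobs of $R'$ among all these as dummies. By (i)--(iii) this is a solution of the piece between the two states at time $\tau$, and it ends at $\tau'$. It remains to show that every cut $(\tau,R)$ other than the last has a different such successor for which this solution is tame.

If $R$ has no short job, then the last cut will do. Otherwise let $s$ be the $\lhd$-least job of $R$. If $s$ is not scheduled after $\tau$, then $(\tau,R\setminus\{s\})$ is a cut, and the solution of the piece has no visible jobs.

So let $s$ be scheduled after $\tau$. By Lemma \ref{swap},
\begin{equation}\label{early}
\text{every short real job $j\rhd s$ that is visible in a block before that of $s$ has } d_j<C_s\leq d_s .
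\end{equation}
In particular, such a job has $j<s$. Let $v'$ be the first short real job that is visible in the block of $s$ or in a later block. Possibly $v'=s$. If there is no such job, then the last cut will do, and the solution is tame by (\ref{early}). Otherwise let
\[
\tau'=C_{v'},\qquad R'=\{j\in R: j\rhd s,\ d_j\geq\tau'\}\setminus\{v'\}.
\]
We check that $(\tau',R')$ is a cut. Condition (i) is clear. For (ii), let $j\neq v'$ be a real job that is visible between $\tau$ and $\tau'$. If $j$ is long, then $d_j<\tau'$ by Lemma \ref{swap} applied to $j$ and $v'$. If $j$ is short, then its block precedes that of $s$, and $d_j<C_s\leq\tau'$ by (\ref{early}). Hence $j\notin R'$. For (iii), the old exception $v$ has either $v\lhd s$ or, by (\ref{early}), $d_v<\tau'$. Thus $v'$ is the only exception needed.

Finally, $s$ is the $\lhd$-least job of $R\setminus R'$, and by (\ref{early}) no short job $j\geq s$ other than $v'$ is visible between $\tau$ and $\tau'$. So the solution of the piece is tame.
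\end{proof}

\subsection{The head and the tail of a tame solution}

We now fix a subproblem $(G,Q,u,r,t)$, with $G$ split into $A$, $D$, $K$ as in Section \ref{S}.

\begin{lemma}\label{tail}
If there is a tame solution ending at $T$, then there is one ending by $T$ whose blocks divide into a \emph{head}, followed by a \emph{tail} with blocks $1,\dots,m$, such that
\begin{enumerate}[label=(\alph*),noitemsep]
\item no job of $A$ is in the tail, except possibly a job $g$ hidden in block $1$;
\item the deadlines of $g$ and of all jobs in $D\cup K$ are at least the end of the head;
\item the set $I$ of tail blocks that hide a job of $D$ is a union of at most two intervals.
\end{enumerate}
The head or the tail may be empty. An empty head ends at $t$.
\end{lemma}
\begin{proof}
Let the head consist of the blocks that end by $\max_{j\in A}d_j$, and of no blocks if $A=\emptyset$. Then (a) and (b) hold. We obtain (c) by changing the tail only.

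Suppose that $I\neq\emptyset$, and let $\ell=\max I$. Suppose also that $i\notin I$ and $i+1\in I$ for some $i\geq2$ with $i+1<\ell$. Let block $i+1$ be $(j,y)$, let $x$ be the visible job of block $i$, and let block $i$ start at $\tau$. There are three cases.

\emph{Block $i$ is a pair $(h,x)$.} Then $h$ is a dummy or a job of $K$. So $d_h$ is at least the deadline of the job hidden in block $\ell$, which exceeds the end of block $i+1$. By (\ref{fit}) we may interchange $h$ and $j$.

\emph{Block $i$ is the singleton $x$, and $d_x\geq d_j$.} Replace $x\,(j,y)$ by $(j,x)\,y$. Job $x$ now completes at $\tau+3p+b_x$, which is less than the old completion time $\tau+4p+b_x+b_j$ of $j$. So $x$ is on time. Jobs $j$ and $y$ are not delayed.

\emph{Block $i$ is the singleton $x$, and $d_x<d_j$.} By (a) we have $x\in D$, so $x$ is short and $b_x\geq b_j$. Replace $x\,(j,y)$ by $(x,j)\,y$. Job $x$ completes as before, $j$ completes earlier, and $y$ completes earlier by $b_x-b_j\geq 0$.

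Each change replaces $i+1$ by $i$ in $I$, and it preserves (a), (b) and tameness. Hence the changes come to an end. At that point $I\cap\{2,\dots,\ell-1\}$ is an initial segment of $\{2,\dots,\ell-1\}$, which gives (c).
\end{proof}

For a solution as in Lemma \ref{tail} put $A'=A\setminus\{g\}$. Let $V_0$ consist of the pool and the visible jobs of $K$. Let $H_0$ consist of the dummies, the other jobs of $K$, and $g$ if it exists. Thus $A'$, $D$, $V_0$, $H_0$ partition all jobs of the subproblem. Let $c$ be the number of jobs of $D$ that are dropped or are hidden in the head, and let $c'$ be the same number for $H_0$. Note that $c+c'\leq n$.

The \emph{profile} of the solution lists $g$, the visible short job of $K$, and $m$, $I$, $c$, $c'$. The first two items may be absent. The profile determines $A'$, $V_0$ and $H_0$, and there are only polynomially many possible profiles.

\subsection{The algorithm for tame solutions}\label{T}

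The tail determines which jobs are passed to the head, and the head determines when the tail starts. We resolve this circularity by raising lower estimates $\tau_0\leq\dots\leq\tau_m$ of the boundaries of the tail blocks. Here block $i$ is estimated to run from $\tau_{i-1}$ to $\tau_i$. For each profile we set all $\tau_i=t$ and repeat the following \emph{round}.

\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Choose the first $c$ jobs of $D$ and put them aside. For each $i\in I$ in increasing order, choose the first job $j\in D$ that follows all jobs chosen so far and has $e_j\geq\tau_{i-1}$, and hide it in block $i$. Let $V$ consist of $V_0$ and the jobs of $D$ that were not chosen.
\item Put aside $c'$ jobs of $H_0$ with the smallest values of $e$. Take the other jobs $h\in H_0$ in non-increasing order of $e_h$. Hide each in the latest block $i\notin I$ that precedes all blocks used so far in this step and has $e_h\geq\tau_{i-1}$.
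\item For $i=m,\dots,1$, among the unused jobs $j\in V$ with $d_j\geq\tau_i$, make one with the largest $b_j$ the visible job of block $i$. Let $P$ be the set of jobs of $V$ that are left over.
\item Find an optimal solution of $(A',P,c+c',r,t)$. Substitute the jobs put aside for its dummies, and append the tail. Let $\tau'_0,\dots,\tau'_m$ be the actual boundaries of the tail blocks.
\item If the result is a solution of $(G,Q,u,r,t)$, then record it and stop. Otherwise set $\tau_i:=\max\{\tau_i,\tau'_i\}$ for all $i$.
\end{enumerate}

The estimates remain non-decreasing in $i$. We abandon a profile when a step cannot be carried out, or after $2n^2+1$ rounds. The algorithm returns a recorded solution with the earliest end, if there is one. It makes polynomially many calls in Step 4, all with real jobs in $A$, and it takes polynomial time otherwise.

\begin{lemma}\label{round}
If there is a tame solution ending at $T$, then the algorithm returns a solution ending by $T$.
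\end{lemma}
\begin{proof}
Let $\sigma$ be a solution given by Lemma \ref{tail}, let $\tau_0^*,\dots,\tau_m^*$ be the boundaries of its tail blocks, and consider the rounds for its profile. Initially $\tau_i\leq\tau_i^*$ for all $i$. We show that whenever this holds at the start of a round, Steps 1--4 can be carried out and give $\tau_i'\leq\tau_i^*$ for all $i$.

\emph{Step 1.} Let $I=\{i_1<i_2<\dots\}$, and let $j_1^*<\dots<j^*_{c+|I|}$ be the jobs of $D$ that are not visible in $\sigma$. At least $|I|-l+1$ of them have $e\geq\tau^*_{i_l-1}$, and $e$ is non-decreasing along $D$. Hence
\[
e_{j^*_{c+l}}\geq\tau^*_{i_l-1}\geq\tau_{i_l-1}\qquad(l=1,\dots,|I|).
\]
By induction on $l$, the $l$-th job chosen in Step 1 exists and is not later in the numbering than $j_l^*$. Consequently the $l$-th unchosen job of $D$ is not earlier than the $l$-th job of $D$ that is visible in $\sigma$. Let $V^*$ be the set of visible jobs of $\sigma$ outside $A$. We obtain a bijection $\phi:V^*\to V$, equal to the identity on $V_0$, with
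\begin{equation}\label{phi}
b_{\phi(j)}\leq b_j\qquad\text{and}\qquad d_{\phi(j)}\geq d_j .
\end{equation}

\emph{Step 2.} Let $i_1^*>i_2^*>\dots$ be the $|H_0|-c'$ tail blocks in which $\sigma$ hides jobs of $H_0$. None of them is in $I$. The $l$-th largest value of $e$ in $H_0$ is at least $\tau^*_{i_l^*-1}\geq\tau_{i_l^*-1}$. By induction on $l$, the $l$-th block used in Step 2 exists and is not earlier than $i^*_l$. Let $\nu_i$ and $\nu_i^*$ be the numbers of pairs among blocks $1,\dots,i$ in our tail and in that of $\sigma$. The two tails have equally many pairs, so
\begin{equation}\label{nu}
\nu_i\leq\nu_i^*\qquad(i=0,\dots,m).
\end{equation}

\emph{Step 3.} Call a placement of $V$ \emph{admissible} if it puts into each tail block $i$ one job with deadline at least $\tau_i$, and puts all other jobs into the head. By (\ref{phi}), putting $\phi(j)$ where $\sigma$ puts $j$ is admissible. We change this placement into that of Step 3 for $i=m,\dots,1$.

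Suppose that the two agree after block $i$, and that the placement has $y$ in block $i$. Then $y$ is a candidate in Step 3, so the step selects a job $x$ with $b_x\geq b_y$. If $x\neq y$, then $x$ is in an earlier block or in the head, and we interchange the two. The placement remains admissible because $d_y\geq\tau_i$ and the estimates are non-decreasing.

Let $Y_i^*$ be the set of jobs of $V^*$ that $\sigma$ puts into the head or into blocks $1,\dots,i$. Let $Y_i$ be the corresponding subset of $V$ after Step 3, so that $Y_0=P$. Each interchange moves the job with the smaller or equal $b$ to the earlier place. Together with (\ref{phi}) this gives
\begin{equation}\label{dom}
\text{for each $i=0,\dots,m$, a bijection $Y_i^*\to Y_i$ that does not increase $b$.}
\end{equation}

\emph{Step 4.} Take the head of $\sigma$ and its dropped jobs. Regard the $c+c'$ hidden or dropped jobs outside $A'$ as dummies, and replace the jobs of $Y_0^*$ by those of $P$ according to (\ref{dom}). This delays no job of $A'$. So it gives a solution of $(A',P,c+c',r,t)$ ending at $\tau_0^*-b(Y_0^*)+b(P)$. Therefore
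\[
\tau_0'-b(P)\leq\tau_0^*-b(Y_0^*).
\]
By (\ref{nu}) and (\ref{dom}) we get, for $i=0,\dots,m$,
\begin{align*}
\tau_i'&=\tau_0'-b(P)+b(Y_i)+2pi+p\nu_i\\
&\leq\tau_0^*-b(Y_0^*)+b(Y_i^*)+2pi+p\nu_i^*=\tau_i^* .
\end{align*}

Thus $\tau_i\leq\tau_i^*$ holds in all rounds, and a solution recorded for this profile ends by $\tau_m^*\leq T$. It remains to bound the number of rounds. The jobs of $A'$ are on time by Step 4. The other jobs in the head are on time by Lemma \ref{tail}(b), since $\tau_0'\leq\tau_0^*$. So if the test in Step 5 fails, then a real job $j$ in a tail block $i$ is late. It was placed there because $e_j\geq\tau_{i-1}$ if it is hidden, or because $d_j\geq\tau_i$ if it is visible. After the update this inequality is false, and it stays false. There are at most $2nm\leq2n^2$ such inequalities, so one of the first $2n^2+1$ rounds records a solution.
\end{proof}

\subsection{The algorithm for the bounded case}

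\begin{theorem}\label{alg}
The problem $1|(p,p,b_j)|L_{\max}$ can be solved in time $n^{O(\kappa+1)}$ times a polynomial in the input length. The same bound holds for finding a shortest schedule with $L_{\max}\leq L$, for a given $L$.
\end{theorem}
\begin{proof}
We solve a subproblem $X=(F,Q,u,r,t)$ recursively. If $F=\emptyset$, then we use (\ref{base}). If some real job has $d_j<t$, then there is no solution. Otherwise we label states. The label of $(R,Q',w)$ is the end of the best solution of $(F\setminus R,Q\setminus Q',w,r,t)$ found so far. Initially the states $(F,Q,w)$ with $w\leq r$ have label $t$, and all others have label $\infty$.

Process the states in non-increasing order of $|R|+|Q'|$. For each arc leaving a state with finite label $\tau$, apply the algorithm of Section \ref{T} to the piece of the arc at time $\tau$. If it returns a solution, then combine it with the stored one by Lemma \ref{glue}, and update the label at the end of the arc.

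All finite labels come from actual solutions, so the label of $(\emptyset,\emptyset,u)$ is at least $f(X)$. Conversely, consider the path in Lemma \ref{path}. A tame solution remains tame when it is started earlier. Hence, by Lemma \ref{round} and induction on $l$, the state reached by the $l$-th arc gets a label at most $t_l$. Thus the label of $(\emptyset,\emptyset,u)$ equals $f(X)$.

Solving $X$ takes polynomial time and $n^{O(1)}$ recursive calls. By Lemma \ref{drop}, the set $F'$ of real jobs of each call is empty or has $\mu(F')<\mu(F)$. Since $-1\leq\mu\leq\kappa$, the recursion has depth at most $\kappa+2$. This proves the second statement. Adding $L$ to all due dates changes neither the numbering nor $\kappa$, so the first statement follows by binary search on $L$.
\end{proof}

\section{Unbounded case}\label{U}

\subsection{Three classes}

We define three permutation classes.
\begin{itemize}[noitemsep]
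\item $\cH_1$ consists of the permutations obtained from a decreasing one by interchanging some disjoint pairs of adjacent entries. An example is $563412$.
\item $\cH_2$ consists of the permutations in which, for some threshold, the entries below it are decreasing and the entries above it are decreasing. An example is $362514$.
\item $\cH_3$ consists of the permutations in which, for some threshold, the entries below it are decreasing and the entries above it are increasing. An example is $342516$.
\end{itemize}

\begin{lemma}\label{ramsey}
A permutation class has cascades of unbounded order if and only if it contains $\cH_1$, $\cH_2$ or $\cH_3$.
\end{lemma}
\begin{proof}
The three examples extend in the obvious way to permutations $\pi_{1,q}\in\cH_1$, $\pi_{2,q}\in\cH_2$ and $\pi_{3,q}\in\cH_3$, each made of $q$ consecutive ascending pairs. Each has a cascade of order $q-1$, which proves sufficiency. Moreover, every member of $\cH_c$ of length at most $q$ is a pattern of $\pi_{c,q}$.

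For necessity, take a cascade of order $k$, and let $\xi_i<\zeta_i$ be the entries at $x_{i-1}$ and $z_i$ for $i=1,\dots,k$. The $\xi_i$ are decreasing. Give a pair $i<j$ color 1 if $\zeta_j<\xi_i$, color 2 if $\xi_i<\zeta_j<\zeta_i$, and color 3 if $\zeta_i<\zeta_j$. By Ramsey's theorem, if $k$ is large enough in terms of $q$, then there are $q$ indices all of whose pairs have one color $c$. Their entries $\xi_i,\zeta_i$ form the pattern $\pi_{c,q}$. Indeed, this is immediate for $c=1$. For $c=2,3$ the selected $\zeta_i$ are monotone and all exceed the first selected $\xi_i$. Some color $c$ arises for infinitely many $q$, and then the class contains $\cH_c$.
\end{proof}

\subsection{The instance}

We reduce from the following form of \textsc{Subset Sum}. We are given distinct integers $w_1,\dots,w_m$ with $M<w_i<2M$ for a given positive integer $M$, and a target $0<w_0\leq\sum_{i\geq1}w_i$. The question is whether $w(S)=\sum_{i\in S}w_i$ equals $w_0$ for some $S\subseteq\{1,\dots,m\}$.

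This form is NP-hard by the usual reduction from \textsc{Exact Cover by 3-Sets} \cite{GJ79}. For $m$ distinct triples in $\{0,\dots,3q-1\}$ put $M=(m+1)^{3q}$. Encode a triple $T$ by $M+\sum_{x\in T}(m+1)^x$, and let $w_0=qM+\sum_{x<3q}(m+1)^x$. No carries occur in base $m+1$. If $w_0$ exceeds the sum of all the numbers, then the answer is trivially negative.

One construction serves for all three classes. It has positive integer parameters $h$ and $\lambda$, which we fix in Section \ref{N}. All second tasks will have different lengths, and we name each job by its value of $b$. In sums over $i$ below, $i$ runs from $1$ to $m$. Put
\[
\Gamma=3\sum_i w_i,\qquad x_i=(m+1-i)\Gamma,\qquad y_i=x_i+w_i,\qquad z_i=y_i+\lambda w_i,\qquad W=w_0+\sum_i x_i .
\]
The jobs $y_i,z_i,x_i$ form \emph{group} $i$. Let $J=mh+1$ and $O=\{1,h+1,\dots,(m-1)h+1\}$. The \emph{front} jobs are the \emph{guards} $g_1,\dots,g_J$ and the \emph{fillers}
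\[
a_l=W+\Gamma+J-l\qquad(l\in\{1,\dots,J\}\setminus O).
\]
Two \emph{final} jobs have $b=2$ and $b=1$. Altogether there are $2N$ jobs, where $N=J+m+1$. Let $\alpha$ be the sum of the fillers, and put
\[
V=\alpha+\sum_i(x_i+z_i)-\lambda w_0 .
\]
The guards will be chosen so that
\begin{equation}\label{guards}
\min_l g_l>W+\alpha\qquad\text{and}\qquad h\min_l g_l>V .
\end{equation}
Let $B$ be the sum of all the $b_j$, and let $p=4B$. Thus all jobs are short.

In a schedule of $N$ pairs, the hidden and the visible job of pair $l$ have \emph{positions} $2l-1$ and $2l$. Their \emph{load} is the sum of the visible jobs in pairs $1,\dots,l-1$. A job in position $q$ starts at $\theta(q)$ plus its load, where $\theta(2l-1)=3p(l-1)$ and $\theta(2l)=3p(l-1)+p$. We give each job a \emph{due position} $q_j$ and a \emph{budget} $\beta_j$, as follows.
\[
\begin{array}{l|ccccccc}
\text{job}&g_l&a_l&y_i&z_i&x_i&2&1\\ \hline
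q_j&2l-1&2l&2J+2i-1&2J+2i&2J+2i&2N-1&2N\\
\beta_j&W+\sum_{l'<l}a_{l'}&W+\sum_{l'<l}a_{l'}&B&B&2B&V&V
\end{array}
\]
The sums run over the existing fillers. The due date of job $j$ is
\[
d_j=\theta(q_j)+\beta_j+2p+b_j .
\]
The $m$ positions $2l$ with $l\in O$ are not due positions of any job. We call them \emph{holes}.

All budgets lie in $[0,2B]$, so $\beta_j+b_j<p$. Hence the due dates are distinct and follow the due positions, with $z_i$ before $x_i$. In due date order the jobs are
\begin{equation}\label{order}
g_1,\ (a_1),\ g_2,\ (a_2),\ \dots,\ g_J,\ a_J,\quad y_1,z_1,x_1,\ \dots,\ y_m,z_m,x_m,\quad 2,\ 1,
\end{equation}
where $a_l$ is omitted for $l\in O$.

\subsection{Schedules that meet all due dates}

Every due date is less than $3pN+p$. A schedule with singletons has an even number $2s\geq2$ of them, so its length is at least $3p(N-s)+4ps\geq3pN+p$. Thus a schedule with $L_{\max}\leq0$ consists of $N$ pairs. Loads and budgets are less than $p$, and consecutive values of $\theta$ differ by at least $p$. Hence, in a schedule of pairs, a job is on time if and only if
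\begin{equation}\label{rule}
\text{it stands before its due position, or stands there with a load within its budget.}
\end{equation}
In particular, if $L_{\max}\leq 0$, then job $1$ stands in position $2N$, and
\begin{equation}\label{total}
\text{the visible jobs of the first $N-1$ pairs sum to at most $V$.}
\end{equation}

\begin{lemma}\label{front}
If $L_{\max}\leq0$, then every front job stands in its due position, and the jobs in the holes sum to at most $W$.
\end{lemma}
\begin{proof}
We go through the holes from left to right. Consider the hole $2l$. Assume that the front jobs with earlier due positions stand in them, and that the earlier holes contain no front job. This holds for the first hole, since $g_1$ must stand in position 1. The $2h-1$ positions after the hole are the due positions of
\begin{equation}\label{stretch}
g_{l+1},\ a_{l+1},\ g_{l+2},\ \dots,\ a_{l+h-1},\ g_{l+h}.
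\end{equation}

Suppose that the hole contains $g_{l+1}$. By (\ref{guards}), every load after pair $l$ then exceeds the budgets of all front jobs. By (\ref{rule}), each job in (\ref{stretch}) stands strictly before its due position. Taking these jobs in order, we see that each stands exactly one position early, because all earlier positions are occupied. So $h$ guards are visible, which contradicts (\ref{guards}) and (\ref{total}).

Hence $g_{l+1}$ stands in its due position $2l+1$. Its load includes all earlier fillers, so its budget shows that the holes up to $2l$ sum to at most $W$. Every front job exceeds $W$, so the hole $2l$ contains none. The other jobs in (\ref{stretch}) are now forced, one after another, into their due positions. After the last hole the same holds for $a_J$.
\end{proof}

\begin{lemma}\label{equiv}
A schedule with $L_{\max}\leq0$ exists if and only if $w(S)=w_0$ for some $S$.
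\end{lemma}
\begin{proof}
Let $w(S)=w_0$. Put the front and the final jobs in their due positions. For $i\in S$ put $y_i$ into a hole and let pair $J+i$ be $(z_i,x_i)$. For $i\notin S$ put $x_i$ into a hole and let pair $J+i$ be $(y_i,z_i)$. The holes sum to $W$, and the load of the last pair is $V$. By (\ref{rule}) all jobs are on time.

Conversely, let $L_{\max}\leq0$. By Lemma \ref{front} and (\ref{rule}), the $3i$ jobs of groups $1,\dots,i$ stand in holes or in positions $2J+1,\dots,2J+2i$. So at least $i$ of them stand in holes. Thus all $m$ holes contain jobs of groups, and their group numbers $i_1\leq\dots\leq i_m$ satisfy $i_k\leq k$. Every job of group $i$ is at least $x_i$. If $i_k<k$ for some $k$, then the holes sum to at least $\Gamma+\sum_ix_i>W$, a contradiction. Hence each group has exactly one job in a hole. By induction on $i$, the other two jobs of group $i$ form pair $J+i$.

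Let $S$ be the set of those $i$ for which $y_i$ is in a hole. The holes sum to at least $w(S)+\sum_ix_i$, so $w(S)\leq w_0$. If $i\notin S$, then $y_i$ stands in its due position and is hidden, so the visible jobs of group $i$ sum to $x_i+z_i$. If $i\in S$, then they sum to at least $y_i+x_i=x_i+z_i-\lambda w_i$. Now (\ref{total}) gives $w(S)\geq w_0$.
\end{proof}

\subsection{The parameters for the three classes}\label{N}

\begin{theorem}\label{hard}
For each $c=1,2,3$, the problem $1|(p,p,b_j)|L_{\max}$ is NP-hard on the instances that belong to $\cH_c$. This holds even if all jobs are short, all $b_j$ are distinct, and all $d_j$ are distinct.
\end{theorem}
\begin{proof}
Put
\[
\Lambda=W+\alpha+J+\sum_i(x_i+y_i),\qquad Z=W+\alpha+\sum_i(x_i+z_i).
\]
The number $\Lambda$ does not depend on $\lambda$, and neither number depends on the guards. We sort the $w_i$ and choose the parameters as follows.
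\[
\begin{array}{c|cccc}
\text{class}&w_1,\dots,w_m&h&\lambda&g_l\\ \hline
\cH_1&\text{decreasing}&1&1&Z+J+1-l\\
\cH_2&\text{decreasing}&1&\Lambda&Z+J+1-l\\
\cH_3&\text{increasing}&2m+1&\Lambda&\Lambda M+l
\end{array}
\]
The instance has polynomial size. In the first two rows (\ref{guards}) holds because $Z\geq W+\alpha$ and $Z\geq V$. In the third row the guards exceed $\Lambda>W+\alpha$, and
\[
V\leq\alpha+\sum_i(x_i+y_i)+\Lambda\sum_iw_i\leq\Lambda+2mM\Lambda\leq h\Lambda M<hg_1 .
\]
So Lemma \ref{equiv} applies, and it remains to check the permutation (\ref{order}). Call the guards and the $z_i$ \emph{high}, and all other jobs \emph{low}. In each row the low jobs are strictly decreasing in (\ref{order}), and they are less than $\Lambda$.

In the first row $a_J$ is the only filler, and $z_i=x_i+2w_i<x_i+\Gamma$. Thus
\[
g_1>\dots>g_J>a_J>z_1>y_1>x_1>z_2>\dots>x_m>2>1 .
\]
So (\ref{order}) arises from a decreasing sequence by interchanging $z_i$ and $y_i$ for each $i$, and the permutation is in $\cH_1$.

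In the other two rows the high jobs exceed $\Lambda$, and $z_i=x_i+(\Lambda+1)w_i$. In the second row the guards decrease, $g_J>Z>z_1$, and the $z_i$ decrease. So the permutation is in $\cH_2$. In the third row the guards increase, $g_J<\Lambda(M+1)<z_1$, and $z_{i+1}-z_i\geq\Lambda+1-\Gamma>0$. So the permutation is in $\cH_3$.
\end{proof}

\section{General classes}\label{G}

\begin{theorem}\label{main}
Let $\cC$ be a permutation class. If $\cC$ contains $\cH_1$, $\cH_2$ or $\cH_3$, then $1|(p,p,b_j)|L_{\max}$ is NP-hard on the instances that belong to $\cC$. Otherwise it can be solved on those instances in polynomial time.
\end{theorem}
\begin{proof}
The first statement is Theorem \ref{hard}. If $\cC$ contains none of the three classes, then by Lemmas \ref{ramsey} and \ref{ties} its instances have bounded $\kappa$, and Theorem \ref{alg} applies.
\end{proof}

The algorithm does not need to know $\cC$. The criterion is easy to apply to a class given by forbidden patterns, since such a class contains $\cH_c$ exactly when no forbidden pattern lies in $\cH_c$. For a single pattern we get the following.

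\begin{corollary}
On the class of permutations that avoid a fixed pattern $\rho$ of length $k\geq2$, the problem is polynomial if
\[
\rho=k,\,k-1,\,k-2,\dots,1\qquad\text{or}\qquad\rho=k-1,\,k,\,k-2,\dots,1,
\]
and it is NP-hard otherwise.
\end{corollary}
\begin{proof}
By Theorem \ref{main} it suffices to show that these are the only permutations of length $k$ in $\cH_1\cap\cH_2\cap\cH_3$. Both lie in $\cH_1$. Both lie in $\cH_2$ and $\cH_3$ as well, with the threshold just below $k$. In a member of $\cH_3$, each entry is either larger or smaller than all earlier entries. For a member of $\cH_1$ this allows only the interchange of the first two entries.
\end{proof}

We finish with some cases that can be described without patterns.

\begin{corollary}
For every fixed $q$, the problem is polynomial in each of the following cases.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The jobs can be partitioned into $q$ agreeable sets. This includes the instances with at most $q$ distinct values $b_j$.
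\item There are at most $q$ distinct due dates.
\item The sequence $b_1,\dots,b_n$, numbered as in Section \ref{P}, is a concatenation of $q$ monotone sequences.
\item Deleting $q$ jobs leaves an agreeable or a disagreeable instance.
\end{enumerate}
The problem is NP-hard if the jobs can be partitioned into two disagreeable sets. It is also NP-hard if they can be partitioned into an agreeable set and a disagreeable set.
\end{corollary}
\begin{proof}
Take a cascade of order $\kappa$. By (\ref{strict}), the jobs $x_0,\dots,x_\kappa$ have strictly increasing due dates and strictly decreasing $b_j$. So $\kappa<q$ in (a) and (b). In (c) the jobs $x_{i-1}$ and $x_i$ lie in different monotone parts, because $z_i$ lies between them, so again $\kappa<q$. Deleting one job lowers $\kappa$ by at most one: from the cascade we remove the pair $x_{i-1},z_i$ that contains the job, or the pair $z_\kappa,x_\kappa$ if the job is $x_\kappa$. Hence $\kappa\leq q$ in (d). Theorem \ref{alg} now gives the first part. The second part is Theorem \ref{hard} for $\cH_2$ and $\cH_3$.
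\end{proof}

\section{Conclusion}

We classified $1|(p,p,b_j)|L_{\max}$ over all permutation classes. The problem is polynomial on the classes with bounded cascades and NP-hard on all others, and every class of the second kind contains one of three minimal ones. The agreeable and the disagreeable case are easy for a common reason, the absence of the pattern $231$. They differ in how much they can be disturbed. Any fixed number of agreeable instances can be merged without losing polynomial solvability, while merging two disagreeable instances gives an NP-hard problem.

Our reductions use large numbers, so they do not show NP-hardness in the strong sense. We made no attempt to lower the exponent in Theorem \ref{alg}, and we do not know whether it has to grow with $\kappa$, that is, whether the problem is fixed-parameter tractable in $\kappa$.

\end{document}
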